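# A dichotomy for dynamic routing under the single-source Hose model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which single-source Hose polyhedra make robust network design with splittable dynamic routing tractable. Let $N$ be the number of maximal sets of destinations whose bounds add up to at most the source bound, and take an arbitrary class of such polyhedra. The feasible capacity allocations have linear formulations of polynomial size on all networks if and only if $N$ is polynomially bounded in the number of destinations. This requires no complexity assumption. Under a non-uniform, almost-everywhere form of the Exponential Time Hypothesis, the problem is polynomially solvable on the class if and only if $N$ is polynomially bounded in the encoding length of the polyhedron. Both results hold for directed and for undirected networks. They extend to single-source polyhedra obtained by cutting a box with one budget inequality, such as the budgeted sets of Bertsimas and Sim.

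**Keywords**: *Robust Optimization, Network Design, Dynamic Routing, Hose Model, Dichotomy, Extended Formulations.*

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed or undirected network in which a source $r$ serves a set $\mathcal T$ of $k$ destinations, and suppose that the demand vector is only known to lie in a polyhedron $\mathcal D$. In the *robust network design problem* one buys link capacities, at minimum non-negative linear cost, so that every vector in $\mathcal D$ can be routed. The routing is *static* if each destination uses one unit flow, scaled by its demand, in all scenarios. It is *dynamic* if the flows may be chosen after the demand is revealed. All routings in this paper are splittable. As in [12], the two versions are denoted by $(F)$ and $(F\ dyn)$.

The static version is polynomially solvable [3]. The dynamic one is co$\mathcal{NP}$-Hard already for the *single-source Hose* model, which bounds the traffic received by each destination and the total traffic sent by $r$. This was proved in [16] for directed networks and in [9] for undirected ones. Atamtürk and Zhang [2] proved hardness of separation for two-stage network flows with budgeted demands, and found tractable network topologies. For general multicommodity polyhedra, no constant approximation ratio is possible unless $\mathcal P=\mathcal{NP}$ [1]. Static routing can be a logarithmic factor more expensive even in the single-source Hose model [14], and intermediate routing schemes are compared in [21].

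Chekuri [8] asked for further polynomial cases of $(F\ dyn)$. Frangioni, Pascali and Scutellà [12] showed that $(F)$ and $(F\ dyn)$ have the same optimum for the single-source Hose model when the source bound is at most every destination bound, or at least their sum. They later covered all polyhedra whose dominant extreme points have disjoint supports [13]. In [12] they list two sufficient conditions for tractability: equality of the two optima, and a polynomial number of dominant demand vectors in the sense of Oriolo [19]. They then ask for a full characterization of the polyhedra for which $(F\ dyn)$ is polynomially solvable. The results above exhibit some hard polyhedra and some easy ones. To our knowledge, no necessary and sufficient condition was known, even within the single-source Hose model.

We give such a condition for this model and, more generally, for single-source polyhedra defined by a box and one budget inequality. Call a set of destinations a *peak set* if its members can all be at their upper bounds simultaneously, and let $N$ be the number of maximal peak sets. We prove the following.

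- $(F\ dyn)$ is a linear program whose size and construction time are polynomial in the input and in $N$ (Theorem 1).
- For *every* such polyhedron with $N$ above a fixed power of $k$, there is a network on which all linear formulations of the feasible allocations have size $N^{\Omega(1)}$ (Theorem 3).
- Under the form of the Exponential Time Hypothesis stated in Section 5.2, $(F\ dyn)$ is polynomially solvable on a class of such polyhedra only if $N$ is polynomially bounded in their encoding length (Theorem 4).

The class need not have any closure property, and $N$ may exceed the polynomials arbitrarily slowly. The resulting criterion differs from both conditions of [12]: Section 6 gives a tractable class that violates both.

The main difficulty is that the lower bounds cannot choose the polyhedron, and no commodity can be added to it. A hard problem has to be found inside an arbitrary knapsack inequality, and expressed through cut functions, which are submodular. We show that a knapsack with many maximal solutions has one of two structures. Either many solutions have almost exactly the largest feasible weight, or there is a large product of independent choices whose weights are moderately close to it. Each structure allows a network to encode an arbitrary binary constraint satisfaction problem.

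Several ingredients come from elsewhere. Expressing negation monotonically on sets of equal weight is the idea behind Berkowitz's slice functions [4]. Representing a truncated linear function by one extra node of a cut problem is standard [18], as is pairwise independent hashing [7]. The last step of the bound on formulations follows [23, 11, 6], and the last step of the bound on running time is the usual grouping of variables [10].

Section 2 introduces the model. Section 3 gives the algorithm, Section 4 the encoding, and Section 5 the lower bounds and the dichotomy. Examples and conclusions follow.

## 2 The single-budget model

For a vector $v$ and a set $S$ we write $v(S)=\sum_{t\in S}v_t$.

**Definition 1** *A* single-budget polyhedron *is a set*
$$\mathcal D=\Big\{d\in\mathbb R^{\mathcal T}\ :\ l\le d\le u,\ \ \sum_{t\in\mathcal T}a_t(d_t-l_t)\le B\Big\}$$
*with rational data such that $0\le l_t\le u_t$, $u_t>0$, $a_t>0$ and $B\ge0$. The encoding length of the data is denoted by $\langle\mathcal D\rangle$.*

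The single-source Hose polyhedron has $l_t=0$, $u_t=b_t^{in}$, $a_t=1$ and $B=b_r^{out}$. The budgeted set of Bertsimas and Sim [5], with upward deviations, has $l_t<u_t$ and $a_t=1/(u_t-l_t)$.

**Definition 2** *The* weight *of destination $t$ is $w_t=a_t(u_t-l_t)$. A set $S\subseteq\mathcal T$ is a* peak set *if $w(S)\le B$. The number of inclusion-wise maximal peak sets is $N=N(\mathcal D)$.*

Let $h(S)=\max\{d(S):d\in\mathcal D\}$. This function is monotone and subadditive. Let $\Delta$ be a common denominator of $B$ and the weights, and put $\mu=1/(\Delta\max_t a_t)$. Then
$$h(S)=u(S)\ \text{ if $S$ is a peak set},\qquad h(S)\le u(S)-\mu\ \text{ otherwise}.\tag{1}$$
Indeed, in the second case every $d\in\mathcal D$ satisfies $\sum_{t\in S}a_t(u_t-d_t)\ge w(S)-B\ge1/\Delta$.

An allocation $x\in\mathbb R_+^{\mathcal A}$ *supports* $\mathcal D$ if each $d\in\mathcal D$ can be routed within the capacities $x$. Let $X(\mathcal G,\mathcal D)$ be the set of these allocations. Solving $(F\ dyn)$ means finding a cheapest one. For $U\subseteq\mathcal V\setminus\{r\}$, let $\delta(U)$ be the set of arcs entering $U$ or, in the undirected case, of edges with exactly one end in $U$. Since there is one source, the max-flow min-cut theorem shows that $x\ge0$ supports $\mathcal D$ if and only if
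$$x(\delta(U))\ge h(U\cap\mathcal T)\qquad U\subseteq\mathcal V\setminus\{r\}.\tag{2}$$
We denote by $\mathrm{xc}(\mathcal G,\mathcal D)$ the least number of inequalities in a linear system, possibly with equations and additional variables, whose solution set projects onto $X(\mathcal G,\mathcal D)$.

For disjoint $I,J\subseteq\mathcal T$, the *cube* $[I,J]$ is the family $\{S:I\subseteq S\subseteq I\cup J\}$. The *trace* of $S$ on $J$ is $S\cap J$.

## 3 Dynamic routing with few maximal peak sets

The first lemma is a variant of classical enumeration results for threshold functions [20].

**Lemma 1** *For each $T'\subseteq\mathcal T$, the subsets of $\mathcal T$ can be partitioned into at most $kN+1$ cubes so that, within each cube, either all traces on $T'$ are peak sets or none is. The partition can be computed in time polynomial in $\langle\mathcal D\rangle$ and $N$.*

**Proof.** Build a decision tree that asks whether $t\in S$, for $t\in T'$ in order of non-increasing weight. At a node where the set $Q$ has been queried and $I\subseteq Q$ is the set of positive answers, continue only if
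$$w(I)\le B<w(I)+w(T'\setminus Q).$$
The leaves give a partition with the required property.

Consider an internal node, and extend $I$ to a maximal peak subset $I'$ of $I\cup(T'\setminus Q)$. Some element of $T'\setminus Q$ does not fit in $I'$. The elements of $Q\setminus I$ are at least as heavy, so they do not fit either. Hence any maximal peak set containing $I'$ has trace $I$ on $Q$. There are therefore at most $N$ internal nodes at each depth, and at most $kN+1$ leaves. ■

**Theorem 1** *For every single-budget polyhedron and every network, $X(\mathcal G,\mathcal D)$ has a linear formulation with $O(k^3N^2(|\mathcal V|+|\mathcal A|))$ variables and constraints. It can be constructed, and $(F\ dyn)$ can be solved, in time polynomial in the input size and $N$.*

**Proof.** Number the destinations so that $a_1\le\dots\le a_k$, and let $T_j=\{1,\dots,j\}$. If $S$ is not a peak set, there is a unique $j$ such that $S\cap T_{j-1}$ is a peak set and $S\cap T_j$ is not. The greedy solution of the continuous knapsack problem then gives
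$$h(S)=u(S\cap T_{j-1})+l(S\setminus T_{j-1})+\big(B-w(S\cap T_{j-1})\big)/a_j .$$
By Lemma 1, the sets $S$ with a given $j$ form a union of at most $(kN+1)^2$ cubes. The peak sets, on which $h(S)=u(S)$, form a union of at most $kN+1$ cubes. Thus $O(k^3N^2)$ cubes cover all subsets of $\mathcal T$, and on each such cube $[I,J]$ we have
$$h(S)=h(I)+f(S\cap J),\qquad\text{where } f_t=h(I\cup\{t\})-h(I)\ge0 .$$

For each of these cubes, contract $I$, if it is non-empty, into one node with demand $h(I)$. Give each $t\in J$ demand $f_t$, and require one flow from $r$ that meets these demands within the capacities $x$. Such a flow exists if and only if
$$x(\delta(U))\ge h(I)+f(U\cap J)\ \text{ for } U\supseteq I,\qquad x(\delta(U))\ge f(U\cap J)\ \text{ for } U\cap I=\emptyset ,$$
where $r\notin U$. These inequalities follow from (2), by monotonicity and subadditivity of $h$. They include all the inequalities (2) with $U\cap\mathcal T\in[I,J]$. Hence the flow systems together, with $x\ge0$, describe $X(\mathcal G,\mathcal D)$. ■

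## 4 Dynamic routing with many maximal peak sets

Fix integers $q\ge3$ and $n\ge2$ and a tolerance $\eta\in(0,1]$. Put
$$L=kn,\qquad R=\lceil 6q^2/\eta\rceil,\qquad H=RL^6 .$$
A *labeling* is a vector $z\in\{0,\dots,n-1\}^q$. An *atom* is a tuple $e=(i,j,\alpha,\beta)$, where $1\le i<j\le q$ and $\alpha,\beta\in\{0,\dots,n-1\}$. We set $e(z)=1$ if $z_i=\alpha$ and $z_j=\beta$, and $e(z)=0$ otherwise. Coefficients $\psi_e\in[0,1]$ define the function
$$\Psi(z)=\sum_e\psi_e\,e(z).$$
Our goal is a network in which the slacks of the inequalities (2) reproduce $\tau-\Psi(z)$, for any $\psi$ and any threshold $\tau\ge0$.

### 4.1 Peak sets of almost equal weight

**Definition 3** *A* window *is a cube $[I,J]$ with $I\neq\emptyset$, together with numbers $W$ and $\omega>0$, such that $w_t\ge\omega$ for all $t\in J$ and every peak set in $[I,J]$ has weight at most $W$. The* depth *of $S\in[I,J]$ is $\sigma(S)=(W-w(S))/\omega$.*

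**Lemma 2** *There is a constant $C=C(q,\eta)\geq 1$ such that, if $N\ge L^C$, some window $[I,J]$ has one of the following properties.*

*(A) It contains more than $n^{2q}$ peak sets of depth at most $1/H$.*

*(B) There are disjoint sets $J_1,\dots,J_q\subseteq J$ and, for each $i$, distinct subsets $P_{i,0},\dots,P_{i,n-1}$ of $J_i$, with the following property. For every labeling $z$, the window contains a peak set $S_z$ of depth at most $2/R$ such that $S_z\cap J_i=P_{i,z_i}$ for all $i$.*

**Proof.** *Step 1: separating the scales.* Number the destinations so that $w_1\ge\dots\ge w_k$. Since $N\ge2$, no maximal peak set equals $\emptyset$ or $\mathcal T$. Associate with each of them one of its elements $t_0$ and the largest index $j$ that it misses. Some family $\mathcal F$ of at least $N/k^2$ maximal peak sets shares the same pair $(t_0,j)$.

For $S\in\mathcal F$ we have $w(S)\le B<w(S)+w_j$. Hence $w_j>0$, and by rescaling $a$ and $B$ we may assume $w_j=1$. Split $\{1,\dots,j-1\}\setminus\{t_0\}$ into the set $J'$ of elements of weight at least $H$ and the set $J''$ of elements with weight in $[1,H)$. The members of $\mathcal F$ agree outside $J'\cup J''$, and their weights lie in $(B-1,B]$.

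Suppose that more than $n^{2q}$ members have the same trace on $J''$. Let $I$ be their common part outside $J'$, and take $J=J'$, $W=B$ and $\omega=H$. Then (A) holds.

Otherwise $\mathcal F$ has at least $N/(k^2n^{2q})$ distinct traces on $J''$, with weights in $[0,kH)$. At least
$$M_0=N/(k^3Hn^{2q})$$
of these traces have weights in one half-open unit interval. Let $S^\circ\in\mathcal F$ have the heaviest of them, and put $I_0=S^\circ\setminus J''$. Then $t_0\in I_0$, and the cube $[I_0,J'']$ contains at least $M_0$ sets with weight in $(B-2,B]$.

*Step 2: removing the heavier peak sets.* For $i=0,\dots,2R$, let $m_i$ count the sets of $[I_0,J'']$ with weight in $(B-i/R,B]$. Since $m_0=0$ and $m_{2R}\ge M_0$, some $i\ge1$ satisfies
$$m_i+1\ge M_0^{1/(2R)}(m_{i-1}+1).$$
Put $W=B-(i-1)/R$ and $m=m_{i-1}$. The cube contains exactly $m$ peak sets heavier than $W$; call them *bad*. It also contains $m_i-m\ge(M_0^{1/(2R)}-1)(m+1)$ peak sets with weight in $(W-1/R,W]$.

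Query the elements of $J''$ in a fixed order, stopping when the answers match no bad set or when all elements have been queried. This tree has at most $km$ internal nodes. Thus the sets that are not bad are partitioned into at most $km+1\le k(m+1)$ cubes. One of them, $[I,J]$, contains at least
$$M_1=\big(M_0^{1/(2R)}-1\big)/k$$
peak sets with weight in $(W-1/R,W]$. With $\omega=1$, this cube is a window, and these sets have depth less than $1/R$.

*Step 3: extracting a product.* Let $K=qRkH$. For $P\subseteq Y\subseteq J$, call the pair $(Y,P)$ *rich* if at least $n$ subsets of $Y$ have weight in
$$\big(w(P)-1/(qR),\ w(P)\big],$$
and *poor* otherwise. Divide $[0,kH)$ into $K$ half-open intervals of length $1/(qR)$. For a fixed $Y$, no interval contains the weights of $n$ poor subsets, because the heaviest of these would be rich. So fewer than $nK$ subsets of $Y$ are poor.

Let $\mathcal E$ be a family of at least $4knK$ subsets of an ordered set $Y\subseteq J$. A *prefix* of $S\in\mathcal E$ is a pair $(Y',S\cap Y')$, where $Y'$ is an initial segment of $Y$. The empty prefix is poor, whereas the full prefix is rich for at least half of the members of $\mathcal E$. Each of these members has a shortest rich prefix, which extends a poor one by a single position. There are at most $2knK$ such extensions. Hence one rich prefix is shared by at least $|\mathcal E|/(4knK)$ members.

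Apply this to the traces on $J$ of the sets found in Step 2. Call the resulting initial segment $J_1$, keep the members sharing the rich prefix, and repeat with their traces on $J\setminus J_1$. If
$$M_1\ge(4knK)^q,\tag{3}$$
we can perform $q$ rounds. We obtain disjoint sets $J_1,\dots,J_q$ and a peak set $S^*\in[I,J]$ of depth less than $1/R$, such that every pair $(J_i,S^*\cap J_i)$ is rich.

Let $P_{i,0},\dots,P_{i,n-1}$ be subsets of $J_i$ witnessing richness. Obtain $S_z$ from $S^*$ by replacing its trace on each $J_i$ with $P_{i,z_i}$. The weight does not increase, and it decreases by less than $1/R$. This gives (B).

Finally, (3) holds when $N\ge k^3Hn^{2q}\big(k(4knK)^q+1\big)^{2R}$. Since $L\ge2$, this bound is at most $L^C$ for a constant $C$ depending only on $q$ and $R$. ■

### 4.2 Reading a labeling from a peak set

A *ramp* on $[I,J]$ is a function $g(S)=\max\{0,\lambda_0+\lambda(S\cap J)\}$, where the coefficients may have either sign. Its *slope* is $\Lambda_g=\max_{t\in J}|\lambda_t|$.

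**Lemma 3** *Consider a window with property (A) or (B). There are peak sets $S_z$ in it, one for each labeling, and for each atom $e$ there are a constant $\kappa_e\ge0$ and a sum $\Phi_e$ of at most $2L^2$ ramps, such that:*

*(i) for every $S\in[I,J]$ there is a labeling $z$ with $\Phi_e(S)\le\kappa_e+e(z)$ for all $e$;*

*(ii) $\Phi_e(S_z)=\kappa_e+e(z)$ for all $e$ and $z$;*

*(iii) for every $z$, the ramps of all the $\Phi_e$ that are positive at $S_z$ have slopes summing to at most $\eta/\sigma(S_z)$, with no restriction if $\sigma(S_z)=0$.*

**Proof.** In case (B), take the given sets $S_z$ and $\kappa_e=0$. For $e=(i,j,\alpha,\beta)$ use the single ramp
$$\Phi_e(S)=\max\big\{0,\ 1-\big|(S\cap(J_i\cup J_j))\,\triangle\,(P_{i,\alpha}\cup P_{j,\beta})\big|\big\}.$$
It has slope 1. It equals 1 if the traces of $S$ on $J_i$ and $J_j$ are $P_{i,\alpha}$ and $P_{j,\beta}$, and 0 otherwise. This gives (ii). For (i), let $z_i=\alpha$ if $S\cap J_i=P_{i,\alpha}$, and choose $z_i$ arbitrarily if no such $\alpha$ exists. Exactly $\binom q2$ ramps are positive at $S_z$, and $\binom q2\cdot 2/R\le\eta$, which gives (iii).

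In case (A), choose $\gamma_{i0}$ and $\gamma_{it}$, for $1\le i\le q$ and $t\in J$, independently and uniformly in $\{0,\dots,n-1\}$. Define
$$z_i(S)=\big(\gamma_{i0}+\gamma_i(S\cap J)\big)\bmod n .$$
The labelings $z(S)$, $S\in[I,J]$, are uniform and pairwise independent. This holds for every $n$, because the incidence vectors of two distinct sets differ by $\pm1$ in some coordinate. Let $M>n^{2q}$ be the number of peak sets of depth at most $1/H$. By Chebyshev's inequality, a given labeling is attained by none of them with probability at most $n^q/M<n^{-q}$. We can therefore fix $\gamma$ so that every labeling $z$ equals $z(S_z)$ for one of these sets $S_z$.

Fix $e=(i,j,\alpha,\beta)$, and put $y_t=\gamma_{it}+L\gamma_{jt}$ and $v=y(S\cap J)$. Both $\gamma_i(J)$ and $\gamma_j(J)$ are less than $L$. Hence $0\le v\le y(J)<L^2$, and $v$ determines $z_i(S)$ and $z_j(S)$. So $e(z(S))=\varphi(v)$ for a function $\varphi:\{0,\dots,L^2-1\}\to\{0,1\}$.

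The function $\varphi(v)+v^2$ has its first increment in $[0,2]$ and all its second differences in $[0,4]$. Therefore
$$\varphi(v)+v^2=\varphi(0)+\sum_{p=0}^{L^2-2}\Delta_p\max\{0,v-p\},\qquad 0\le\Delta_p\le4 .\tag{4}$$
As a function of $S$, this is a sum of $L^2$ ramps of total slope at most $4L^4$.

Let $\xi$ be the incidence vector of $S$, and put $\kappa_e=y(J)^2$. Then
$$\kappa_e-v^2=\sum_{s,t\in J}y_sy_t(1-\xi_s\xi_t)=\sum_{s,t\in J}y_sy_t\big(\max\{0,1-\xi_s\}+\max\{0,\xi_s-\xi_t\}\big).\tag{5}$$
This is a sum of at most $2k^2\le L^2$ ramps of total slope at most $2L^4$.

Let $\Phi_e$ be the sum of (4) and (5). Then $\Phi_e(S)=\kappa_e+e(z(S))$ on the whole cube, which gives (i) and (ii). There are at most $q^2L^2$ atoms, so all the slopes sum to at most $6q^2L^6\le\eta H$. This gives (iii). ■

### 4.3 The network

**Theorem 2** *Let $\mathcal D$ be a single-budget polyhedron with $N\ge(kn)^{C(q,\eta)}$. There are a simple network $\mathcal G$ with at most $1+k+q^2(kn)^4$ nodes, a number $\varepsilon>0$, node sets $U_z\not\ni r$ and an affine map $(\psi,\tau)\mapsto x$ with the following properties. Whenever all $\psi_e\in[0,1]$ and $\tau\ge0$, the allocation $x$ is non-negative, and:*

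*(a) if $\Psi(z)\le\tau$ for all $z$, then $x$ supports $\mathcal D$;*

*(b) for all $z$,*
$$\tau-\Psi(z)\ \le\ \frac{x(\delta(U_z))-h(U_z\cap\mathcal T)}{\varepsilon}\ \le\ \tau-\Psi(z)+\eta .$$

*The network can be taken directed or undirected. For fixed $q$ and $\eta$, the network and the map have encoding length polynomial in $\langle\mathcal D\rangle$ and $n$, with a degree independent of $q$ and $\eta$.*

**Proof.** Take the window and the ramps of Lemmas 2 and 3. Counted with multiplicity, there are at most $\binom q2n^2\cdot2L^2\le q^2L^4$ ramps.

We first make them monotone. For a ramp $g$ with coefficients $\lambda$, define on $[I,J]$
$$\hat g(S)=\max\{0,\ \lambda_0+\lambda(S\cap J)-\Lambda_g\sigma(S)\}=\max\{0,\ p_g(S\cap J)-\theta_g\},$$
where $\theta_g$ is a constant and $p_{gt}=\lambda_t+\Lambda_gw_t/\omega\ge0$ for $t\in J$. Peak sets in the window have non-negative depth. For each of them, therefore,
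$$0\le g(S)-\hat g(S)\le\Lambda_g\sigma(S),\qquad\text{and }\ \hat g(S)=0\ \text{ if } g(S)=0.\tag{6}$$

Next we extend $\hat g$ to all subsets of $\mathcal T$. Let $M_g=p_g(J)+2|\theta_g|$. Put $p_{gt}=M_g$ for $t\in I$ and $p_{gt}=0$ for $t\notin I\cup J$, and set
$$\Theta_g=\theta_g+M_g|I|,\qquad \hat g(S)=\max\{0,\ p_g(S)-\Theta_g\}.$$
This agrees with the previous definition on $[I,J]$, and it vanishes unless $I\subseteq S$. Since $I\ne\emptyset$, we also have
$$2\Theta_g-p_g(\mathcal T)=2\theta_g+M_g|I|-p_g(J)\ge0 .$$

Write $\psi_g=\psi_e$ when $g$ is a term of $\Phi_e$, and let $\Pi=\sum_g\hat g(\mathcal T)$. Fix $t_0\in I$ and define
$$\pi_{t_0}=\tau+\sum_e\psi_e\kappa_e,\qquad \pi_t=\Pi\ \text{ for } t\notin I\cup J,\qquad \pi_t=0\ \text{ otherwise}.$$

The undirected network consists of $r$, the destinations and one node for each ramp. Its edges and their capacities are
$$x_{gt}=\tfrac{\varepsilon}{2}\psi_gp_{gt},\qquad x_{rg}=\varepsilon\psi_g\big(\Theta_g-\tfrac12p_g(\mathcal T)\big),\qquad x_{rt}=u_t+\varepsilon\pi_t-\sum_gx_{gt}.$$
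Choose $\varepsilon>0$ so that $\varepsilon\Pi\le\mu$ and $\varepsilon\sum_gp_{gt}\le u_t$ for all $t$. Then $\varepsilon$ does not depend on $(\psi,\tau)$, and $x\ge0$. For a directed network, replace each edge by two opposite arcs of the same capacity; the values $x(\delta(U))$ do not change.

Let $r\notin U$ and $S=U\cap\mathcal T$. The edges at node $g$ contribute $\varepsilon\psi_gp_g(S)/2$ to $x(\delta(U))$ if $g\notin U$, and $\varepsilon\psi_g(\Theta_g-p_g(S)/2)$ if $g\in U$. Consequently
$$x(\delta(U))=u(S)+\varepsilon\Big(\pi(S)-\sum_{g\in U}\psi_g\big(p_g(S)-\Theta_g\big)\Big)\ \ge\ u(S)+\varepsilon\Big(\pi(S)-\sum_g\psi_g\hat g(S)\Big).\tag{7}$$
Equality holds when the ramp nodes in $U$ are exactly those with $\hat g(S)>0$.

To prove (a), we check (2). If $S$ is not a peak set, (7) and (1) give $x(\delta(U))\ge u(S)-\varepsilon\Pi\ge h(S)$. If $S$ is a peak set, it suffices to show that $\sum_g\psi_g\hat g(S)\le\pi(S)$. There are three cases.

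- If $I\not\subseteq S$, the sum is zero.
- If $S\not\subseteq I\cup J$, the sum is at most $\Pi\le\pi(S)$.
- If $S\in[I,J]$, then (6) and Lemma 3(i) give a labeling $z$ with
$$\sum_g\psi_g\hat g(S)\le\sum_e\psi_e\Phi_e(S)\le\sum_e\psi_e\kappa_e+\Psi(z)\le\pi(S).$$

To prove (b), let $U_z=S_z\cup\{g:\hat g(S_z)>0\}$. By (7), (1) and Lemma 3(ii),
$$\frac{x(\delta(U_z))-h(S_z)}{\varepsilon}=\tau-\Psi(z)+\sum_g\psi_g\big(g(S_z)-\hat g(S_z)\big).$$
The last sum lies in $[0,\eta]$, by (6) and Lemma 3(iii).

Finally, the ramps have integer coefficients of absolute value $O(L^4)$. The numbers $W$ and $\omega$ are obtained from $B$, one weight, $R$ and $H$. All the other data, including a suitable $\varepsilon$, are given by the explicit formulas above. This yields the bound on the encoding length. ■

## 5 The dichotomy

### 5.1 Size of linear formulations

We use two known facts.

- **Factorization** [23]. Suppose that a polyhedron has a formulation with $s$ inequalities. Then the matrix of slacks of any of its points in any valid inequalities is a sum of at most $s+1$ non-negative matrices of rank at most one. This is a consequence of Farkas' lemma.
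- **Razborov's lemma** [22]. There are constants $c_1,c_2\in(0,1]$ such that the following holds for all large $m$. There are distributions $\mathbb P_0$ and $\mathbb P_1$ on pairs of subsets of an $m$-set, supported on pairs with zero and one common elements respectively, such that $\mathbb P_1(\mathcal R)\ge c_1\mathbb P_0(\mathcal R)-2^{-c_2m}$ for every product set $\mathcal R$.

**Theorem 3** *For every $c\ge1$ there is $\rho>0$ with the following property. For every single-budget polyhedron with $k\ge2$ and $N\ge k^{1/\rho}$, there is a simple network $\mathcal G$, which can be taken directed or undirected, such that*
$$\mathrm{xc}(\mathcal G,\mathcal D)\ge\max\{N^\rho,\ |\mathcal V|^c\}.$$

**Proof.** Fix $q\ge3$ with $c_2q\ge9c+1$, and let $\eta=c_1/6$ and $C=C(q,\eta)$. Let $n$ be the largest power of 2 with $n^{2C}\le N$. If $\rho$ is small enough, then $n\ge k$, $n\ge N^\rho$, and $n$ exceeds any prescribed constant. Thus Theorem 2 applies, and it gives a network with $|\mathcal V|\le n^9$.

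Identify the labels with the subsets of a set of size $\log_2n$. A labeling is then a subset of a set of size $m=q\log_2n$, divided into $q$ blocks. For each labeling $Y$ we define an allocation $x^Y$. Let $\chi_i(\alpha)=1$ if $Y_i\cap\alpha\neq\emptyset$, and $\chi_i(\alpha)=0$ otherwise. Take $\tau=(1+q(q-1))/3$ and
$$\psi_{(i,j,\alpha,\beta)}=\frac13\left(\frac{\chi_i(\alpha)+\chi_j(\beta)}{q-1}+2\big(1-\chi_i(\alpha)\chi_j(\beta)\big)\right)\in[0,1].$$
Summing over the pairs $i<j$ gives
$$3\big(\tau-\Psi(z)\big)=\Big(1-\sum_i\chi_i(z_i)\Big)^2\ge0 .$$
By Theorem 2(a), the corresponding allocation $x^Y$ supports $\mathcal D$.

Consider the scaled slack matrix
$$M(Y,z)=\frac3\varepsilon\Big(x^Y(\delta(U_z))-h(U_z\cap\mathcal T)\Big).$$
By Theorem 2(b), its entries are at least 1 on disjoint pairs, at most $c_1/2$ on pairs with exactly one common element, and at most $q^2$ everywhere.

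Let $s=\mathrm{xc}(\mathcal G,\mathcal D)$, and write $M$ as a sum of at most $s+1$ non-negative matrices of rank at most one. Each term has the form $q^2f(Y)f'(z)$, where $f$ and $f'$ take values in $[0,1]$. It is therefore $q^2$ times an average of indicators of product sets, namely the sets $\{f>\theta\}\times\{f'>\theta'\}$ with $\theta,\theta'\in[0,1]$. Applying Razborov's lemma to each term and summing gives
$$c_1/2\ \ge\ \mathbb E_1M\ \ge\ c_1\mathbb E_0M-(s+1)q^22^{-c_2m}\ \ge\ c_1-(s+1)q^2n^{-c_2q}.$$
Hence $s+1\ge c_1n^{9c+1}/(2q^2)$. For large $n$ this implies $s\ge n^{9c}\ge\max\{N^\rho,|\mathcal V|^c\}$. ■

### 5.2 Running time

We use the following non-uniform, almost-everywhere form of the Exponential Time Hypothesis [17].

**Hypothesis (H).** *There is $\varepsilon_0>0$ such that, for all sufficiently large $\nu$, every Boolean circuit deciding satisfiability of 3-CNF formulas on $\nu$ variables has size at least $2^{\varepsilon_0\nu}$.*

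Non-uniformity is used because the network of Theorem 2 is supplied as advice. The almost-everywhere form is used because a class may contain polyhedra of only a sparse set of sizes.

**Theorem 4** *Assume (H), and let $\mathcal C$ be a class of single-budget polyhedra. Suppose that $(F\ dyn)$ is polynomially solvable for $\mathcal D\in\mathcal C$ on all directed networks, or on all undirected networks. Then $N(\mathcal D)$ is bounded on $\mathcal C$ by a polynomial in $\langle\mathcal D\rangle$.*

**Proof.** By (2), $X(\mathcal G,\mathcal D)$ is defined by inequalities of polynomial encoding length. On the networks of Theorem 2 it is non-empty, and its recession cone is the non-negative orthant. Minimizing an objective with a negative coefficient is thus trivially unbounded, and the other objectives are handled by the assumed algorithm. By the equivalence of optimization and separation for well-described polyhedra [15], we can test in polynomial time whether a given $x$ supports $\mathcal D$.

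Fix an integer $p\ge4$, and let $q=\binom p3$, $\eta=1/2$ and $C=C(q,\eta)$. If $N$ is not polynomially bounded, infinitely many $\mathcal D\in\mathcal C$ satisfy $N\ge(8\langle\mathcal D\rangle^4)^C$. For such a polyhedron put
$$m=\lceil\log_2\langle\mathcal D\rangle\rceil,\qquad n=2^{3m},\qquad \nu=pm .$$
Then $kn\le8\langle\mathcal D\rangle^4$, so Theorem 2 applies.

Given a 3-CNF formula on $\nu$ variables, divide the variables into $p$ blocks of size $m$. Index the triples of blocks by $1,\dots,q$, and read $z_i$ as a truth assignment to the $i$-th triple. For $e=(i,j,\alpha,\beta)$, set $\psi_e=1$ if $\alpha$ and $\beta$ agree on their common blocks and each satisfies all clauses contained in its triple. Set $\psi_e=0$ otherwise. Every clause is contained in some triple, so the formula is satisfiable if and only if $\Psi(z)=\binom q2$ for some $z$.

Take $\tau=\binom q2-1$. If the formula is unsatisfiable, the allocation of Theorem 2 supports $\mathcal D$, by (a). If it is satisfiable, (b) gives a cut with slack at most $-\varepsilon/2$, so the allocation does not support $\mathcal D$.

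Hard-wire $\mathcal D$, the network and the affine map. Since $\langle\mathcal D\rangle\le n$, we obtain a circuit for satisfiability of size $O(n^{c_3})=O(2^{3c_3\nu/p})$. Here the implied constant depends on $p$, but the exponent $c_3$ does not. Choosing $p>3c_3/\varepsilon_0$ contradicts (H) for infinitely many $\nu$. ■

The main result follows by combining the three bounds.

**Theorem 5** *Let $\mathcal C$ be any class of single-source Hose polyhedra or, more generally, of single-budget polyhedra. Both for directed and for undirected networks:*

- *$\mathrm{xc}(\mathcal G,\mathcal D)$ is polynomially bounded in the size of $\mathcal G$, over all $\mathcal D\in\mathcal C$ and all networks, if and only if $N(\mathcal D)$ is polynomially bounded in $k$ on $\mathcal C$;*
- *assuming (H), $(F\ dyn)$ is polynomially solvable on $\mathcal C$ if and only if $N(\mathcal D)$ is polynomially bounded in $\langle\mathcal D\rangle$ on $\mathcal C$.*

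**Proof.** Both "if" parts are Theorem 1, and neither uses (H). Suppose that $\mathrm{xc}(\mathcal G,\mathcal D)<|\mathcal V|^c$ for all $\mathcal D\in\mathcal C$ and all simple networks. Then Theorem 3 gives $N<k^{1/\rho}$ for every $\mathcal D\in\mathcal C$ with $k\ge2$, while $N=1$ for $k=1$. The remaining implication is Theorem 4. ■

## 6 Some examples

The Hose polyhedra solved in [12] have $N\le k$ when the source bound is at most every destination bound, and $N=1$ when it is at least their sum.

Consider next equal destination bounds $b^{in}_t=1$, or a Bertsimas–Sim set with arbitrary nominal values and positive deviations. All weights equal 1, so $N=\binom{k}{\lfloor B\rfloor}$ for $B\le k$. A class of such polyhedra has polynomial formulations on all networks exactly when $\min\{B,k-B\}$ is bounded on it.

Geometric bounds $b_t^{in}=\zeta^t$, $t=1,\dots,k$, with a fixed rational $\zeta>1$, have a threshold at $\zeta=2$. Suppose first that $\zeta\ge2$. Two maximal peak sets with the same smallest missing index $t$ have weights differing by less than $\zeta^t$. They agree on the indices up to $t$, whereas distinct subsets of $\{t+1,\dots,k\}$ have weights differing by at least $\zeta^{t+1}$. So the two sets coincide, and $N\le k$ for every source bound. The problem is then polynomially solvable.

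Suppose now that $\zeta<2$. The $2^k$ subset weights lie in a range of length $O(\zeta^k)$, so $\Omega((2/\zeta)^k)$ of them fall in one half-open interval of length $\zeta$. Take the largest of these as the source bound. All the corresponding sets are then maximal peak sets, since every destination weighs at least $\zeta$. Hence some networks have no polynomial formulation and, under (H), there is no polynomial algorithm.

Our last example is tractable although it violates both sufficient conditions of [12]. Take destinations $0,1,\dots,k$ with $k\ge2$. Let $b_r^{out}=b_0^{in}=k$, and $b_t^{in}=1$ for $t\ge1$. The maximal peak sets are $\{0\}$ and $\{1,\dots,k\}$, so $N=2$.

Each $S\subseteq\{1,\dots,k\}$ gives an extreme point in which the members of $S$ receive 1 and destination 0 receives $k-|S|$. These $2^k$ points all have the maximum total demand $k$. As the star network shows, none of them is dominated by another demand vector.

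To see that the static and dynamic optima can differ, add a node $v$. Install capacity $k-1$ on $(r,0)$, and capacity 1 on $(r,v)$, $(v,0)$, $(v,1)$ and $(r,t)$ for $t\ge2$. This allocation routes $(k,0,\dots,0)$ and $(0,1,\dots,1)$. Each value $h(S)$ is attained by one of these two vectors, so the allocation supports $\mathcal D$ by (2).

A static routing, however, must send through $(r,v)$ at least a fraction $1/k$ of the traffic of destination 0 and all the traffic of destination 1. The demand $(k-1,1,0,\dots,0)$ then overloads that arc. The statically feasible allocations form a closed convex set that is closed under increasing capacities. Separating our allocation from this set gives non-negative costs with $OPT(F\ dyn)<OPT(F)$.

## 7 Conclusions

For single-source polyhedra with one budget inequality, and in particular for the whole single-source Hose model, the difficulty of exact splittable dynamic routing is governed by the number of maximal peak sets. This answers the characterization question of [12] within that model: unconditionally for the size of linear formulations, and under (H) for running time.

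The question remains open for general demand polyhedra. Natural next cases are the Hose model with several sources, and single-source polyhedra with several budget inequalities. Our reduction perturbs the capacities by very small amounts, so it gives no constant-factor inapproximability. It would also be of interest to determine which classes of single-source Hose polyhedra admit an approximation scheme.
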